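# Learning Partially Observed Diffusions at a Nearly Parametric Rate, Uniformly in the Time Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to control a partially observed system can require a number of episodes exponential in the number of steps, and the number of steps diverges as the timestep $\delta t$ goes to $0$. We show that noise removes this obstacle. Consider a hidden diffusion in $\mathbb R^d$ with unit Brownian noise, finitely many actions, and a finite-dimensional sensor corrupted by white noise. Its drift, sensor and reward are unknown and time-independent, and are only assumed bounded and measurable. When the physical horizon, dimensions, number of actions and bounds are fixed, $\varepsilon^{-2-o(1)}$ episodes suffice to find an $\varepsilon$-optimal history-dependent policy, uniformly over all small $\delta t$. No observability, smoothness or realizability condition is needed. The same holds, with no dependence on the state space, for reversible systems that start in equilibrium and are weakly perturbed by each action. For that class we determine the order of the $o(1)$ term. Without state noise, $\exp(\Omega(1/\varepsilon))$ episodes are necessary, even for Lipschitz systems in $\mathbb R^3$. Our bounds are exponential in the physical horizon, and they concern episodes rather than running time.

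## 1 Introduction

Many reinforcement learning (RL) environments are physical systems sampled at a timestep $\delta t$. Tallec, Blier and Ollivier (2019) argued that learning should not become harder as $\delta t$ decreases. They showed that $Q$-functions and $\varepsilon$-greedy exploration both degenerate in this limit, because each action has little effect. Their analysis concerns deterministic, fully observed systems, and they mention diffusions and partial observability as extensions.

Under partial observation, it is unclear whether any algorithm can meet their requirement at a reasonable cost. With $A$ actions and $H=T/\delta t$ steps, a general partially observed Markov decision process (POMDP) requires $A^{\Omega(H)}$ episodes. Repeating each action for a time polynomial in the accuracy $\varepsilon$ still leaves a bound exponential in a power of $1/\varepsilon$. The usual polynomial guarantees require that observations reveal the distribution of the hidden state. A few noisy sensors cannot do so stably on a continuous state space.

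We show that in a noisy system, the smallness of individual actions makes learning possible. Let $K$ bound the drift and the sensor relative to their noise levels. The number of steps is then replaced by the *effective horizon*
$$
n\;=\;K^2T+\frac{\log(1/\varepsilon)}{\log\big(e+\log(1/\varepsilon)/(K^2T)\big)},
$$
which does not involve $\delta t$ and is sublogarithmic in $1/\varepsilon$. We prove three results.

- For diffusions with unit noise, bounded measurable time-independent coefficients and a white-noise sensor, a fixed list of $\varepsilon^{-o(1)}$ policies predicts the return of **every** policy in **every** environment to accuracy $\varepsilon$. This gives $\varepsilon^{-2-o(1)}$ sample complexity and $N^{1/2+o(1)}$ regret over $N$ episodes, uniformly in $\delta t\le K^{-2}$, when the other parameters are fixed. For fixed $\varepsilon$ and $K^2T$, the bound is polynomial in the dimensions and the number of actions.
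- For reversible systems started in equilibrium, with actions that are small in $\chi^2$-divergence, the same result holds on an arbitrary state space. For this class we prove matching lower bounds at high accuracy.
- Without state noise the result fails: deterministic Lipschitz systems require $\exp(\Omega(1/\varepsilon))$ episodes once $\delta t\le\varepsilon$.

## 2 Related Work

The collapse of $Q$-learning at small timesteps was identified by Baird (1994) and formalized by Tallec et al. (2019). Jia and Zhou (2023) extended the advantage formulation to diffusions. Finite-sample guarantees at small timesteps have since been obtained by Croissant et al. (2023), Mou (2026) and Blanchet et al. (2026), among others. These works observe the state and use a class of models or value functions. We do neither.

Our diffusion model is a sampled version of the classical problem of Fleming and Pardoux (1982). For general POMDPs, importance sampling costs a factor $A^H$ (Kearns et al., 1999), and exponential dependence on $H$ is unavoidable (Krishnamurthy et al., 2016). Polynomial or quasi-polynomial guarantees hold under observability conditions (Jin et al., 2020; Liu et al., 2022; Golowich et al., 2022). We know of no earlier bound for our model that is polynomial in $1/\varepsilon$ and uniform in $\delta t$. Our list of policies resembles the core tests of a predictive state representation (Littman et al., 2001), but it does not depend on the environment.

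The proof borrows several tools. Multiple-integral expansions of nonlinear filters appear in Ocone (1983) and Lototsky et al. (1997). Series expansions were used for policy optimization by Tang et al. (2020), and for generalization bounds in deterministic systems by Hanson and Raginsky (2024). Our damping operation is a form of the noise operator (O'Donnell, 2014). The truncation of a holomorphic expansion follows Cohen et al. (2011), and barycentric spanners are due to Awerbuch and Kleinberg (2008).

Two steps are specific to our problem. The first is a rank bound that holds uniformly over feedback policies and timesteps. The second is a way to measure the low-order part of the return by running actual policies. This avoids the amplification of approximation error that affects generic linear features (Du et al., 2020; Lattimore et al., 2020).

## 3 Near Continuous-Time Control under Partial Observation

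Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Proofs omitted from the main text are in Appendix A.

### 3.1 Framework

An episode has $H$ steps and physical length $T=H\delta t$. The action set is $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, and we call $0$ the default action. The hidden state starts from an unknown law $\mu$. At step $t$ the agent plays $a_t$, and the state moves according to an unknown kernel $P_{a_t}(s_t,\cdot)$. We write $P=P_0$.

**Sensor.** After playing $a_t$, the agent reads
$$
o_t=\sqrt{\delta t}\;h(s_t,a_t)+g_t\in\mathbb R^m ,
$$
where the $g_t$ are independent standard Gaussian vectors, independent of the state noise. The function $h$ is unknown and measurable, with Euclidean norm $|h|\le K$. This is the normalized Euler discretization of observing $h$ in unit white noise.

**Policies and return.** A policy chooses $a_t$ as a measurable function of $o_0,\dots,o_{t-1}$ and a private random seed. Let $\Pi$ be the set of all policies. For a known $\gamma\in(0,1]$ and an unknown measurable reward $|r|\le1$, define
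$$
J(\pi)=\mathbb E^\pi\Big[\frac1T\sum_{t=0}^{H-1}\gamma^{t\delta t}\,r(s_t,a_t)\,\delta t\Big].
$$
At the end of an episode, the learner receives a score in $[-1,1]$ whose conditional mean given the trajectory is the bracketed quantity. A policy is $\varepsilon$-optimal if its return is at least $\sup_\Pi J-\varepsilon$.

**Two classes of environments.**

- *Diffusions.* The state lies in $\mathbb R^d$ and follows $ds=F(s,a)\,d\tau+dW_\tau$ while $a$ is held. Here $W$ is a standard Brownian motion, $F$ is measurable, $|F|\le K$, and $\mu$ is arbitrary. A constant invertible noise matrix reduces to this case by a linear change of coordinates.
- *Equilibrium systems.* The state space is any standard Borel space. The kernel $P$ is reversible for $\mu$ and positive semidefinite on $L^2(\mu)$, as is the time-$\delta t$ kernel of any reversible Markov process. Moreover, $\chi^2\big(P_a(s,\cdot)\,\|\,P(s,\cdot)\big)\le K^2\delta t$ for all $s,a$.

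The second class includes overdamped Langevin dynamics with unit noise in any dimension, started from the Gibbs law, when the other actions add forces of norm at most $K/2$.

**Effective horizon.** We always assume
$$
\kappa:=K^2\delta t\le1,\qquad I:=K^2T\ge1,\qquad 0<\varepsilon\le\tfrac12 .
$$
The second condition can be arranged by increasing $K$. Let $D=2\sqrt d$ for diffusions and $D=2$ for equilibrium systems. Define
$$
L=\log\frac1\varepsilon,\qquad \ell=\log\Big(e+\frac LI\Big),\qquad n=I+\frac L\ell,\qquad B=(A+m)\,D\,\ell .
$$
None of these four quantities depends on $\delta t$. As $\varepsilon\to0$ with $K,T,A,m,D$ fixed,
$$
B^{Cn}=\exp\Big(O\Big(\frac{L\log\log L}{\log L}\Big)\Big)=\varepsilon^{-o(1)} .\tag{1}
$$

In lower bounds we take $\gamma=1$ and scores in $\{-1,1\}$. A class *requires $N$ episodes* if no learner using fewer episodes returns an $\varepsilon$-optimal policy with probability at least $2/3$ in each of its environments.

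### 3.2 Without State Noise, Learning Is Exponentially Hard

Continuity in time is not enough on its own.

**Theorem 1.** *Let $T=1$ and $\delta t\le\varepsilon\le c$. Consider the deterministic systems $ds/d\tau=F(s,a)$ in $\mathbb R^3$ with two actions, $h=0$, $|F|\le2$, and $F$ and $r$ $C$-Lipschitz in $s$. This class requires $\exp(c/\varepsilon)$ episodes.*

A deterministic system can remember about $1/\varepsilon$ bits of the action sequence and compare them with a secret code. The next section shows that Brownian noise of any fixed intensity reduces the cost to $\varepsilon^{-2-o(1)}$.

## 4 Reinforcement Learning with a Timestep-Free Number of Episodes

The algorithm rests on three facts. The return is nearly a low-degree polynomial in the strength with which the policy acts and observes. Its low-degree part nearly lies in a small, known vector space. Finally, this part can be measured much more accurately than it approximates the return.

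### 4.1 Damping a Policy

Tallec et al. (2019) showed that memoryless randomization averages the dynamics as $\delta t\to0$. This makes it a poor way to explore, but it provides a way to scale down a policy's influence.

For $z\in[0,1]$, the *damped policy* $\pi^z$ runs an internal copy of $\pi$. At each step it plays the copy's action with probability $z$, and the default action otherwise. It gives the copy the degraded reading $z\,o_t+\sqrt{1-z^2}\,g_t'$, where $g'_t$ is a fresh standard Gaussian vector. Thus $\pi^z\in\Pi$ and $\pi^1=\pi$.

**Theorem 2.** *In either class, $z\mapsto J(\pi^z)$ extends to an entire function $\sum_{k\ge0}J_k(\pi)z^k$. There is an integer $1\le n_1\le Cn$, depending only on $I$ and $\varepsilon$, such that*
$$
|J_k(\pi)|\le\varepsilon\,22^{-k}\qquad\text{for all }k>n_1\text{ and }\pi\in\Pi .
$$

*Proof.* Define a reference law $\mathbb P^0$ as follows. The state is the Markov chain with kernel $P$ started from $\mu$. The readings are independent standard Gaussian vectors, independent of the state. The actions $a_t$ are computed from the readings by $\pi$. Put
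$$
e_t^a(z)=\exp\Big(z\sqrt{\delta t}\,h(s_t,a)\cdot o_t-\tfrac12z^2\delta t\,|h(s_t,a)|^2\Big),\qquad
\Lambda_t^a=\frac{dP_a(s_t,\cdot)}{dP(s_t,\cdot)}(s_{t+1}),
$$
$$
Z_t(z)=(1-z)\,e_t^0(z)+z\,e_t^{a_t}(z)\,\Lambda_t^{a_t}.
$$
For $z\in[0,1]$, $Z_t(z)$ is the conditional density of the degraded reading and next state under $\pi^z$, relative to $\mathbb P^0$. Therefore
$$
J(\pi^z)=\frac1H\sum_{t<H}\gamma^{t\delta t}\,
\mathbb E^0\Big[Z_0(z)\cdots Z_{t-1}(z)\big((1-z)\,r(s_t,0)+z\,r(s_t,a_t)\big)\Big].\tag{2}
$$

Now let $z$ be complex with $|z|\le u$, where $u\ge1$. Given the past, $e_t^a(z)$ and $\Lambda_t^a$ are independent, have mean $1$, and satisfy
$$
\mathbb E^0|e_t^a(z)|^2\le e^{u^2\kappa},\qquad \mathbb E^0(\Lambda_t^a)^2\le e^{4\kappa}.\tag{3}
$$
The first bound is a Gaussian integral. The second holds by assumption for equilibrium systems. For diffusions it follows from Girsanov's theorem, since two drifts differ by at most $2K$.

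Hence $Z_t(z)$ has conditional mean $1$ and conditional second moment at most
$$
1+9u^2\big(e^{5u^2\kappa}-1\big)\le e^{45u^4\kappa},
$$
by Bernoulli's inequality. The right side of (2) is thus entire, and is bounded by $3u\,e^{23Iu^4}$ on $|z|\le u$. Cauchy's estimate with $u=(k/I)^{1/4}$ gives
$$
22^k|J_k(\pi)|\le(C_0I/k)^{k/4}\qquad(k\ge I)
$$
for an absolute constant $C_0$.

With $x=L/I$, we have $n/I=1+x/\log(e+x)\ge c\sqrt{e+x}$. So if $k\ge Cn$ with $C$ large, then $\log(k/(C_0I))\ge\ell/2$ and $k\ge8L/\ell$. The last display is then at most $e^{-L}=\varepsilon$. ∎

Write $J_{\rm low}=\sum_{k\le n_1}J_k$. Theorem 2 gives $|J-J_{\rm low}|\le\varepsilon/3$ on $\Pi$.

### 4.2 The Low-Order Part Has Low Rank

The coefficient $J_k$ describes the joint effect of $k$ actions or readings. There are still roughly $H^k$ ways to place them in time.

Between two of these events, the state evolves by a power of $P$. State noise, or reversibility, makes this power an analytic function of the elapsed time. Each gap can therefore be expanded in a few polynomials per time scale. Short scales contribute little, so the number of scales that matter stays bounded as $\delta t\to0$.

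**Theorem 3.** *For either class, there are an integer $1\le R\le B^{Cn}$ and a space $\mathcal V$ of bounded functions on $\Pi$, of dimension at most $R$, with the following property. For every environment in the class, some $f\in\mathcal V$ satisfies*
$$
\sup_{\pi\in\Pi}|J_{\rm low}(\pi)-f(\pi)|\le\frac{\varepsilon}{9R}.
$$
*The space depends only on $\varepsilon,\delta t,T,K,\gamma,A,m$ and $D$.*

The factor $1/R$ matters, because extrapolating from $R$ policies can multiply errors by order $R$. We have this accuracy for $J_{\rm low}$ but not for $J$. The algorithm therefore isolates $J_{\rm low}$ by interpolating in $z$.

### 4.3 An Algorithm Based on Universal Probes

**Theorem 4.** *For either class, there are an integer $Q\le B^{Cn}$, policies $\pi_1,\dots,\pi_Q$, and weights $c_i(\pi)$ with $\sum_i|c_i(\pi)|\le Q$, such that*
$$
\Big|J(\pi)-\sum_{i=1}^Qc_i(\pi)\,J(\pi_i)\Big|\le\varepsilon
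$$
*for every $\pi\in\Pi$ and every environment in the class. The policies and weights do not depend on the environment.*

We call the $\pi_i$ *probes*.

> **Algorithm 1: Learning from universal probes**
>
> 1. Compute the probes and weights of Theorem 4 at accuracy $\varepsilon/5$. This uses no interaction.
> 2. Run each probe for the same number of episodes, and let $\bar Y_i$ be its average score.
> 3. Set $\hat J(\pi)=\sum_ic_i(\pi)\bar Y_i$.
> 4. Return a policy that maximizes $\hat J$ up to $\varepsilon/5$.

**Theorem 5.** *For diffusions and for equilibrium systems, the following hold at every timestep $\delta t\le K^{-2}$.*

1. *Let $\beta\le\frac12$. With probability at least $1-\beta$, Algorithm 1 estimates the returns of all policies within $\varepsilon$ and returns an $\varepsilon$-optimal policy, using at most*
$$
\varepsilon^{-2}\,\big((A+m)D\ell\big)^{Cn}\,\log(1/\beta)
$$
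*episodes.*
2. *For fixed $K,T,A,m,D$, there is an algorithm whose expected regret against $\sup_\Pi J$ over $N$ episodes is at most $N^{1/2+o(1)}$, uniformly in $\delta t$.*

By (1), the first bound is $\varepsilon^{-2-o(1)}$. The exponent $2$ is optimal in both classes, since both contain two-armed bandits.

Because the estimate is uniform over $\Pi$, the same data also identify a near-optimal policy in any subclass. Examples are policies with a lower frame rate, a delay or a given recurrent architecture.

### 4.4 Sharpness of the Effective Horizon

**Theorem 6.** *Consider equilibrium systems with $H\ge L$.*

1. *If $A\ge C$ and $\varepsilon\le e^{-CK^2T}$, the class requires $\varepsilon^{-2}A^{cn}$ episodes.*
2. *If $K=T=1$, $A\ge3$ and $\varepsilon\le c$, it requires $\varepsilon^{-2}\exp(cL\log\log L/\log L)$ episodes.*

In its range of $\varepsilon$, part 1 matches Theorem 5 up to the constant in the exponent whenever $A\ge\max(m,\ell)$.

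Part 2 shows that the factor $\ell$ in the base, which comes from the lengths of the gaps, is also necessary. For $K=T=1$, fixed $A\ge3$ and $m$, and every $\delta t\le1/L$, the minimax number of episodes for equilibrium systems is
$$
\varepsilon^{-2}\exp\Big(\Theta\Big(\frac{\log(1/\varepsilon)\,\log\log\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)\Big).
$$

## 5 Discussion

**Physical horizon.** The bound is exponential in $K^2T$, and its $o(1)$ term decays slowly. With a fixed $\gamma<1$, an infinite horizon can be cut at $T=\Theta(L)$. Then $n=O(L)$ and $\ell=O(1)$. The number of episodes remains polynomial in $1/\varepsilon$, with an exponent that depends on $K,\gamma,A,m$ and $D$.

**Computation.** Finding the probes and maximizing $\hat J$ are planning problems with known objectives. We give no efficient algorithm for them.

**The benchmark.** We compete with the best policy that uses the noisy sensor. We do not compete with a policy that sees the hidden state, or that sees noiseless rewards during the episode.

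**Remaining cases.** We do not treat action-dependent diffusion matrices. Degenerate or state-dependent noise is covered only within the equilibrium class. Theorem 6 concerns that class, so the exact $o(1)$ term for diffusions in a fixed dimension remains open.

## 6 Conclusion

For time-homogeneous diffusions with unit noise, bounded coefficients and a white-noise sensor, partial observability does not make learning harder as the timestep shrinks. At a fixed physical horizon, $\varepsilon^{-o(1)}$ probes predict all returns, and $\varepsilon^{-2-o(1)}$ episodes suffice for near-optimal control. Without state noise, the problem becomes exponentially hard.

## Appendix A: Proofs

### A.1 Analyticity in the Elapsed Time

Kernels act on complex-valued functions. We use bounded measurable functions with the supremum norm for diffusions, and $L^2(\mu)$ for equilibrium systems. In both cases $|\mu f|\le\|f\|$, and multiplication by a function bounded by $1$ is a contraction.

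Let $\Delta_a=P_a-P$. By (3) and Cauchy–Schwarz,
$$
|\Delta_af|^2\le(e^{4\kappa}-1)\big(P|f|^2-|Pf|^2\big).\tag{4}
$$
In particular, $\|\Delta_a\|\le C\sqrt\kappa$ and $\|P_a\|\le C$.

**Lemma 1.** *The positive integer powers of $P$ extend to a holomorphic family $P^\zeta$ such that, for real $x\ge1$ and $|\zeta-x|<x/D$,*
$$
\|P^\zeta\|\le Ce^{C\kappa x},\qquad \|\Delta_aP^\zeta\|\le C\sqrt{\kappa/x}\;e^{C\kappa x}.
$$

*Proof for equilibrium systems.* The spectral theorem defines holomorphic contractions $P^\zeta$ for $\operatorname{Re}\zeta>0$. Integrating (4) gives $\|\Delta_af\|^2\le C\kappa(\|f\|^2-\|Pf\|^2)$. Hence
$$
\|\Delta_aP^\zeta\|^2\le C\kappa\sup_{0\le y\le1}y^{\operatorname{Re}\zeta}(1-y)\le\frac{C\kappa}{\operatorname{Re}\zeta}.
$$
It remains to note that $\operatorname{Re}\zeta\ge x/2$.

*Proof for diffusions.* Let $G_\tau$ be convolution with the Gaussian kernel of complex variance $\tau$, and let $\vartheta=\arg\tau$. This kernel has $L^1$ norm $(\cos\vartheta)^{-d/2}$. Its derivative in a real unit direction has $L^1$ norm at most $(\cos\vartheta)^{-(d+1)/2}|\tau|^{-1/2}$. On the sector $\operatorname{Re}\tau>0$, $|\sin\vartheta|<1/(2\sqrt d)$, we obtain
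$$
\|G_\tau f\|\le2\|f\|,\qquad \|v\cdot\nabla G_\tau f\|\le2|v|\,|\tau|^{-1/2}\|f\|\quad(v\in\mathbb R^d).
$$

Let $S_\tau$ be the semigroup of the default action, and let $F_0=F(\cdot,0)$. For real $\tau>0$, Itô's formula applied to $G_{\tau-u}f(s_u)$ gives
$$
S_\tau f=G_\tau f+\int_0^\tau S_u(F_0\cdot\nabla G_{\tau-u}f)\,du .
$$
This holds first for bounded continuous $f$, and then for bounded measurable $f$ by a monotone class argument. Iterating yields
$$
S_\tau=\sum_{j\ge0}\tau^j\int_{u_0+\dots+u_j=1}G_{\tau u_0}(F_0\cdot\nabla G_{\tau u_1})\cdots(F_0\cdot\nabla G_{\tau u_j})\,du ,
$$
where all $u_i>0$.

Each term is holomorphic on the sector. By the Dirichlet integral, the $j$-th term has norm at most $C(CK\sqrt{|\tau|})^j/\Gamma(1+j/2)$. The same estimate shows that the remainder of the iteration tends to $0$. The $j$-th term also maps the unit ball to functions with Lipschitz constant at most $C|\tau|^{-1/2}(CK\sqrt{|\tau|})^j/\Gamma((j+1)/2)$. Summing over $j$ extends $S_\tau$ holomorphically to the sector, with
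$$
\|S_\tau\|\le Ce^{CK^2|\tau|},\qquad \operatorname{Lip}(S_\tau f)\le C|\tau|^{-1/2}e^{CK^2|\tau|}\|f\| .
$$

Under any action, the state after one step from $s$ is within $K\delta t$ of $s+W_{\delta t}$. Therefore $\|\Delta_af\|\le2K\delta t\operatorname{Lip}(f)$. Taking $P^\zeta=S_{\zeta\delta t}$ proves both bounds. ∎

### A.2 Proof of Theorem 3

**Step 1: events.** Let $\mathsf H_\alpha$, for $\alpha\in\mathbb N^m$, be the orthonormal Hermite polynomials, so that
$$
e^{zv\cdot o-z^2|v|^2/2}=\sum_\alpha z^{|\alpha|}\frac{v^\alpha}{\sqrt{\alpha!}}\,\mathsf H_\alpha(o).
$$
Define
$$
(M_{\alpha,b}f)(s)=\frac{(\sqrt{\delta t}\,h(s,b))^\alpha}{\sqrt{\alpha!}}\,P_bf(s).
$$
Put $\iota_0(t)=1$, and $\iota_b(t)=\mathbf 1\{a_t=b\}$ for $b\neq0$. An *event* is a pair $\sigma=(\alpha,b)\ne(0,0)$. Its degree, variable and operator are
$$
|\sigma|=|\alpha|+\mathbf 1\{b\ne0\},\qquad
\xi_\sigma(t)=\mathsf H_\alpha(o_t)\,\iota_b(t),\qquad
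E_\sigma=M_{\alpha,b}-\mathbf 1\{b\ne0\}M_{\alpha,0}.
$$

Integrating out the hidden chain in (2) replaces $Z_t(z)$ by the operator
$$
P+\sum_\sigma z^{|\sigma|}\,\xi_\sigma(t)\,E_\sigma .\tag{5}
$$
The reward factor becomes $\sum_bz^{\mathbf 1\{b\ne0\}}\iota_b(t)\,\tilde r_b$, where $\tilde r_b=r(\cdot,b)-\mathbf 1\{b\ne0\}\,r(\cdot,0)$. Taylor coefficients can be taken inside the expectation by Cauchy's formula and Fubini's theorem. Each coefficient is then a finite sum.

Let $\mathcal F_t$ be generated by the seed and $o_0,\dots,o_{t-1}$, so that $a_t$ is $\mathcal F_t$-measurable. There are two kinds of events.

- If $\alpha\ne0$, then given $\mathcal F_t$ the variable $\xi_\sigma(t)$ has mean $0$ and second moment at most $1$. Also $\|E_\sigma\|\le C\sqrt\kappa$.
- If $\alpha=0$, then $|\xi_\sigma(t)|\le1$ and $E_\sigma=\Delta_b$.

**Step 2: gaps.** Let $x_i=(1+\frac1{2D})^i$ for $i\ge0$. For $\nu=(i,p)\in\mathbb N^2$, put $x_\nu=x_i$, $p_\nu=p$ and
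$$
\varphi_\nu(u)=\mathbf 1\{x_i\le u<x_{i+1}\}\Big(\frac{D(u-x_i)}{x_i}\Big)^p,\qquad u\in\mathbb N .
$$
Add one further index with $\varphi_\nu(u)=\mathbf 1\{u=0\}$, $x_\nu=1$ and $p_\nu=0$. Every $\varphi_\nu$ is bounded by $2^{-p_\nu}$ and is supported on at most $2x_\nu$ integers.

Taylor expansion at each $x_i$ gives
$$
P^u=\sum_\nu\varphi_\nu(u)\,O_\nu\qquad(u\in\mathbb N),\tag{6}
$$
where $O_\nu$ is the identity for the extra index. Write $y_\nu=\kappa x_\nu$. Lemma 1 and Cauchy's estimates give
$$
\|O_\nu\|\le Ce^{Cy_\nu},\qquad\|\Delta_bO_\nu\|\le C\sqrt{\kappa/x_\nu}\;e^{Cy_\nu}.\tag{7}
$$

**Step 3: separating policy and environment.** A *word* is a tuple $w=(\nu_0,\sigma_1,\nu_1,\dots,\sigma_l,\nu_l,b)$ with $l\ge0$ and $\sum_i|\sigma_i|+\mathbf 1\{b\ne0\}\le n_1$. In particular $l\le n_1$. Substituting (5) and (6) in (2) gives
$$
J_{\rm low}(\pi)=\sum_w\theta_w\,\Phi_w(\pi),
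$$
where
$$
\theta_w=\mu\,O_{\nu_0}E_{\sigma_1}O_{\nu_1}\cdots E_{\sigma_l}O_{\nu_l}\tilde r_b,\qquad
\Phi_w(\pi)=\frac1H\sum_{t<H}\gamma^{t\delta t}\,\mathbb E^0\big[X_l(t)\,\iota_b(t)\big],
$$
and
$$
X_0(t)=\varphi_{\nu_0}(t),\qquad X_i(t)=\sum_{t'<t}X_{i-1}(t')\,\xi_{\sigma_i}(t')\,\varphi_{\nu_i}(t-t'-1).
$$
The coefficient $\theta_w$ depends only on the environment. The feature $\Phi_w(\pi)$ does not depend on the environment, because under $\mathbb P^0$ the policy reads pure noise.

**Step 4: the size of a term.** Each $X_i(t)$ is $\mathcal F_t$-measurable. Let $\|X\|^2=\sum_{t<H}\mathbb E^0X(t)^2$. If $\sigma_i$ has $\alpha\ne0$, orthogonality of martingale increments gives
$$
\|X_i\|\le\|\varphi_{\nu_i}\|_{2}\,\|X_{i-1}\|\le2^{-p_{\nu_i}}\sqrt{2x_{\nu_i}}\,\|X_{i-1}\| .
$$
Otherwise, Minkowski's inequality gives
$$
\|X_i\|\le\|\varphi_{\nu_i}\|_{1}\,\|X_{i-1}\|\le2^{-p_{\nu_i}}\,2x_{\nu_i}\,\|X_{i-1}\| .
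$$
In both cases, (7) shows that this factor times $\|E_{\sigma_i}O_{\nu_i}\|$ is at most
$$
C\,2^{-p_{\nu_i}}\sqrt{y_{\nu_i}}\;e^{Cy_{\nu_i}} .
$$
Also $|\Phi_w(\pi)|\le\|X_l\|/\sqrt H$. Since $1/H\le\kappa$, the remaining factor $\|O_{\nu_0}\|\,\|X_0\|/\sqrt H$ obeys the same bound with $i=0$.

The gaps must fit inside the episode, so $\Phi_w=0$ unless $\sum_ix_{\nu_i}\le H$, that is, unless $\sum_iy_{\nu_i}\le I$. Define
$$
\omega_\nu=2^{-p_\nu}\sqrt{y_\nu}\,e^{-y_\nu},\qquad\Omega_w=\prod_{i=0}^l\omega_{\nu_i}.
$$
We have shown that, in every environment,
$$
\sup_\pi|\theta_w\Phi_w(\pi)|\le C^{n_1+1}e^{CI}\,\Omega_w .\tag{8}
$$

**Step 5: truncation.** Let $q=1/(4\ell)\le\frac14$. We have $\sqrt y\,e^{-y}\le\min(y,1/y)^{1/2}$, and the numbers $\kappa x_i$ form a geometric progression of ratio $1+\frac1{2D}$. Summing geometric series in $p$ and $i$ gives
$$
\sum_\nu\omega_\nu^q\le CD/q^2 .
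$$
This bound does not depend on $\delta t$.

An event $\sigma$ can be written as a string of $|\sigma|$ letters from an alphabet of size $A+m$. Hence there are at most $(C(A+m))^{n_1+1}$ choices of $(\sigma_1,\dots,\sigma_l,b)$. We can therefore fix a number $1\le U\le B^{Cn}$ that bounds both $\sum_w\Omega_w^q$ and the prefactor in (8).

Put $\eta=(\varepsilon/(9U^3))^2$, and let $\mathcal V$ be spanned by the features $\Phi_w$ with $\Omega_w\ge\eta$. There are at most $R=\lfloor U\eta^{-q}\rfloor$ of them. The other words contribute at most $U^2\eta^{1-q}$ to $J_{\rm low}$, and
$$
R\,U^2\eta^{1-q}\le U^3\eta^{1-2q}\le U^3\sqrt\eta=\varepsilon/9 .
$$
Finally, $1\le R\le U(9U^3)^{1/2}e^{L/(2\ell)}\le B^{Cn}$. ∎

### A.3 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Let $f_1,\dots,f_{R'}$ be a basis of $\mathcal V$, where $R'\le R$. Choose policies $\varpi_1,\dots,\varpi_{R'}$ for which $|\det(f_j(\varpi_i))|$ is at least half its supremum. By Cramer's rule, there are coefficients $|b_i(\pi)|\le2$ such that $f(\pi)=\sum_ib_i(\pi)f(\varpi_i)$ for all $f\in\mathcal V$. Theorem 3 then gives
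$$
\Big|J_{\rm low}(\pi)-\sum_ib_i(\pi)J_{\rm low}(\varpi_i)\Big|\le(1+2R)\frac{\varepsilon}{9R}\le\frac\varepsilon3 .\tag{9}
$$

Let $n_2=n_1+\lceil\log_2R\rceil$ and $z_j=j/n_2$ for $0\le j\le n_2$. Let $v_j$ be the sum of the coefficients of degree at most $n_1$ in the $j$-th Lagrange polynomial for these nodes. Then
$$
\sum_j|v_j|\le\sum_j\frac{2^{n_2}\,n_2^{n_2}}{j!\,(n_2-j)!}\le(4e)^{n_2}\le11^{n_2}.
$$
On polynomials $g$ of degree at most $n_2$, the functional $g\mapsto\sum_jv_jg(z_j)$ returns the sum of the coefficients of degree at most $n_1$. By Theorem 2, every policy $\varpi$ therefore satisfies
$$
\Big|J_{\rm low}(\varpi)-\sum_jv_jJ(\varpi^{z_j})\Big|\le11^{n_2}\sum_{k>n_2}\varepsilon\,22^{-k}\le\frac{\varepsilon}{21R}.\tag{10}
$$

Take as probes the policies $\varpi_i^{z_j}$, with weights $b_i(\pi)v_j$. By (9), (10) and $|J-J_{\rm low}|\le\varepsilon/3$, the total error is at most $\varepsilon/3+\varepsilon/3+2\varepsilon/21<\varepsilon$. The number of probes and the sum of the absolute weights are both at most $Q=2R\cdot11^{n_2}\le B^{Cn}$. Pad the list with probes of weight zero. ∎

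*Proof of Theorem 5.* Replacing $\varepsilon$ by $\varepsilon/5$ changes $n$ and $\ell$ by at most constant factors. Run each probe $\lceil50Q^2\varepsilon^{-2}\log(2Q/\beta)\rceil$ times. By Hoeffding's inequality, with probability at least $1-\beta$, every average is within $\varepsilon/(5Q)$ of its mean. On this event $\sup_\Pi|\hat J-J|\le2\varepsilon/5$, so the returned policy is $\varepsilon$-optimal. This proves part 1.

For part 2, we use the following result of Dani et al. (2008). A stochastic linear bandit with a compact action set in dimension $Q$ and rewards in $[-1,1]$ can be played with expected regret $Q\sqrt N\operatorname{polylog}N$.

Apply Theorem 4 with $\varepsilon=N^{-2}$, so that $Q=N^{o(1)}$. The function $\tilde J(\pi)=\sum_ic_i(\pi)J(\pi_i)$ is linear in the known vector $c(\pi)$. Keep finitely many policies whose vectors form an $\varepsilon$-net of $c(\Pi)$ in the $\ell^1$ norm. After each episode, give the bandit algorithm a random sign whose mean is half the score.

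These signs have mean $J(\pi)/2$. They can be coupled with signs of mean $\tilde J(\pi)/2$ so that all $N$ agree with probability at least $1-N\varepsilon$. The expected regret is therefore at most $Q\sqrt N\operatorname{polylog}N+O(N^2\varepsilon)=N^{1/2+o(1)}$. ∎

### A.4 Lower Bounds

All constructions have $h=0$. The readings then carry no information, and every policy is a mixture of action sequences. We describe an environment by its expected return $f\colon\mathcal A^H\to\mathbb R$.

**Lemma 2.** *Let $\varepsilon\le\frac14$ and $R\ge100$. Suppose that for every probability distribution $\lambda$ on $\mathcal A^H$, the class contains an environment with $h=0$ and*
$$
\max f=\|f\|_\infty=2\varepsilon,\qquad\mathbb E_\lambda f^2\le4\varepsilon^2/R .
$$
*Then the class requires $R/(16\varepsilon^2)$ episodes.*

*Proof.* Run a successful $N$-episode learner on scores that are fair signs. Let $\lambda$ be the equal mixture of two laws: the average law of the sequences it plays, and the law of a sequence drawn from its output policy. Take the corresponding $f$.

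Under fair signs, the output has expected return at least $\varepsilon$ for $f$ with probability at most $8/R$, by Jensen's and Markov's inequalities. In the environment $f$, this probability is at least $2/3$. By Pinsker's inequality, the relative entropy of the first experiment with respect to the second is at least $1/2$.

By the chain rule and $-\frac12\log(1-f^2)\le f^2$, this relative entropy is at most $2N\,\mathbb E_\lambda f^2\le8N\varepsilon^2/R$. ∎

*Proof of Theorem 1.* Let $k=\lfloor1/(4096\varepsilon)\rfloor$ and $\Delta=\delta t\lfloor H/(4k)\rfloor\ge1/(8k)$. By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ words $w\in\{\pm1\}^k$ at pairwise Hamming distance at least $k/4$.

Let $x_w(\tau)$ consist of $k$ consecutive triangular bumps of width $2\Delta$ and signed heights $w_i\Delta$, continued with slope $1$ outside $[0,2k\Delta]$. Two such paths are at $L^1[0,\frac12]$ distance at least $k\Delta^2/2\ge2\eta$, where $\eta=1/(256k)$.

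Label the actions $\pm1$. The state $(\tau,x,v)$ starts at $0$ and follows
$$
\dot\tau=1,\qquad\dot x=a,\qquad\dot v=\min\big(1,|x-x_w(\tau)|\big).
$$
The reward is $\min\big(1,(4\tau-2)_+\big)\,(\eta-|v|)_+$. Let $f_w\ge0$ be the resulting return.

The path $x_w$ can be followed exactly, so $\max f_w\ge\eta/8\ge2\varepsilon$. A positive return requires $\int_0^{1/2}|x-x_w|\,d\tau<\eta$, so the functions $f_w$ have disjoint supports. Scale each reward down so that $\max f_w=2\varepsilon$. For any $\lambda$, some support has mass at most $e^{-k/8}$, and Lemma 2 applies with $R=e^{k/8}$. ∎

**Relay systems.** Both parts of Theorem 6 use the following construction. The state is a node of a finite rooted tree together with a bit in $\{\pm1\}$, and $\mu$ is uniform. Whatever the action, the node crosses each incident edge at rate $\rho$. Under the default action, the bit is redrawn uniformly at every jump. It may also be redrawn between jumps, at a rate that depends on the node. This process is reversible.

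Each edge has a *key* in $\mathcal A\setminus\{0\}$. Suppose that the node crosses an edge away from the root while its key is being played. If the edge leaves the root, the bit is set to $+1$. Otherwise the bit is kept. Actions have no other effect.

Assume that the total jump rate is at most $K^2/2$. Each keyed jump multiplies the path likelihood ratio by a factor with conditional second moment $2$. Over one step, the ratio thus has second moment at most $\mathbb E\,2^{\operatorname{Poisson}(\kappa/2)}=e^{\kappa/2}\le1+\kappa$. Relay systems are therefore equilibrium systems.

The *leaf reward* of a leaf equals the bit at that leaf and $0$ elsewhere. Its mean at a given time is the probability of the following event: the node is at that leaf, it came straight from the root under the correct keys, and the bit has not been redrawn since it left the root.

*Proof of Theorem 6, part 1.* Take a path with $k=\lfloor cL/\ell\rfloor$ edges, keys $w\in\{1,\dots,A-1\}^k$, no redraws between jumps, and $\rho=\min(I,k)/(4T)$. Let $f_w\ge0$ be the return for the leaf reward.

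An action sequence and $k$ jump times determine at most one word of keys. Hence, for every action sequence,
$$
\sum_wf_w\le p:=\frac{(\rho T)^k}{(k+1)\,k!}.
$$
Holding each key in turn for $\lfloor H/(2k)\rfloor$ steps gives
$$
\max f_w\ge\frac{e^{-2\rho T}}{3(k+1)}\Big(\frac{\rho T}{4k}\Big)^k\ge c_1^k\,p
$$
for an absolute constant $c_1>0$. Since $k/I\le e^\ell$, the middle expression is at least $e^{-Ck\ell}$. This exceeds $2\varepsilon$ when the constant in the definition of $k$ is small.

For any $\lambda$, some $w$ has $\mathbb E_\lambda f_w^2\le p^2/(A-1)^k$. Scale its reward so that $\max f_w=2\varepsilon$. Lemma 2 then applies with $R=(c_1^2(A-1))^k$, which is at least $100A^{k/2}$ for large $A$. Finally, the condition $L\ge CI$ ensures that $k\ge1$ and $k\ge cn$. ∎

*Proof of Theorem 6, part 2.* Let $k=\lfloor cL/\log L\rfloor$, $b=\lceil\log k\rceil$ and $\Delta=\delta t\lfloor H/(2kb)\rfloor\ge1/(4kb)$. Take the $b$-ary tree of depth $k-1$, and attach one leaf below each of its deepest nodes. The leaves are indexed by $w\in\{1,\dots,b\}^{k-1}$. Let $\rho=1/(2b+2)$. Edges into odd depths have key $1$, and edges into even depths have key $2$.

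Put $x_j=\frac14+\frac j{4b}$. At a node of depth between $1$ and $k-1$ that is a $j$-th child, choose the redraw rate so that the probability of no jump and no redraw during a time $\Delta$ equals $x_j$. The root and the leaves have no redraws between jumps.

For $v\in\{0,\dots,b-1\}^{k-1}$, let $a^v$ play $k$ pulses of length $\Delta$ that alternate between actions $1$ and $2$, starting with $1$. The pulses are separated by times $v_1\Delta,\dots,v_{k-1}\Delta$, and the last one ends at time $kb\Delta\le\frac12$. The default action is played at all other times.

Because the keys alternate, a successful descent makes its $i$-th jump during the $i$-th pulse. The node process is stationary, so the return for the leaf reward of $w$ is
$$
f_w(a^v)=\alpha_w\prod_{i<k}x_{w_i}^{v_i},
$$
where $\alpha_w$ does not depend on $v$ and
$$
\alpha_w\ge\frac{c\,(\rho\Delta/16)^k}{\#\text{nodes}}\ge k^{-Ck}.
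$$

The rows of the inverse of the Vandermonde matrix $(x_j^v)_{v,j}$ are the coefficient vectors of the Lagrange polynomials. Their $\ell^1$ norms are at most $2^b(4b)^{b-1}/\big((j-1)!\,(b-j)!\big)\le C^b$. Taking tensor products, every $f=\sum_wt_wf_w$ satisfies
$$
\max_w|t_w|\le k^{Ck}\,\|f\|_\infty .
$$
The $f_w$ therefore span a space of dimension $R=b^{k-1}$. The leaf rewards have disjoint supports. So when the constant in the definition of $k$ is small, every $f$ in this space with $\|f\|_\infty\le2\varepsilon$ comes from a reward bounded by $1$.

Fix $\lambda$. If some nonzero $f$ in the space has $\mathbb E_\lambda f^2=0$, a multiple of it satisfies the hypothesis of Lemma 2. Otherwise, take a basis $g_1,\dots,g_R$ that is orthonormal in $L^2(\lambda)$. Let $a^*$ maximize $\sum_ig_i(a)^2$, and call the maximum $V$. Then $V\ge R$, and
$$
f=\frac{2\varepsilon}{V}\sum_ig_i(a^*)\,g_i
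$$
satisfies $f(a^*)=\|f\|_\infty=2\varepsilon$ and $\mathbb E_\lambda f^2=4\varepsilon^2/V\le4\varepsilon^2/R$. Lemma 2 applies, with $\log R\ge cL\log\log L/\log L$. ∎
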